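\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cd}{\mathsf{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\title{Turning evidence down}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Can the evidence in a statistical experiment be turned down, in the way that a Gaussian signal is scaled?
We ask for a rule that replaces every experiment by a garbling of it, preserves the Blackwell order, and commutes with independent products.
The last two requirements are those that characterize mixtures of R\'enyi divergences when the output is a number.
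We prove three theorems for experiments with bounded likelihood ratios.
For two distributions there is a one-parameter family of such rules.
The rule with parameter $\gamma$ multiplies the extreme log-likelihood ratios by $\gamma$, and it is given explicitly by averaging the logarithm of the Hellinger transform over a generalized arcsine law.
Every rule for two distributions that can be split into arbitrarily many identical steps belongs to this family, with no continuity assumed.
For three or more distributions the only rules are to keep everything and to discard everything.
The family singles out, up to a constant, one mixture of R\'enyi divergences that scales as a variance.
It also extends to unbounded pairs, where it scales Gaussian shifts by $\gamma$.
\end{abstract}

\section{Introduction}

Statisticians weaken experiments on purpose: they temper likelihoods, subsample data and add noise for privacy.
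For a Gaussian shift there is an evident way to do this, which is to multiply the signal by a factor $\gamma<1$.
A more informative experiment then stays more informative, and weakening two independent experiments separately has the same effect as weakening their product.
Outside the Gaussian family the familiar devices lose one of these properties (Section~\ref{sec:setup}).

For a rule whose output is a number, the two properties are monotonicity under data processing and additivity, and their consequences are known.
They leave the mixtures of R\'enyi divergences for two distributions~\cite{mpst}, and mixtures of multivariate analogues for any finite number~\cite{haap1,haap2,bal}.
The central building block is the coincidence divergence $\Cd_\alpha=-\log H_\alpha$, where $H_\alpha$ is the Hellinger transform.
Balsubramani~\cite[Section~7]{bal} places these results beside a theorem about maps: the support-preserving maps of finitely supported laws on the integers that commute with convolution are the exponential tilts~\cite{st}.
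This paper takes up the question about maps for experiments.
An \emph{attenuator} is a rule that replaces each experiment by a garbling of it, preserves the Blackwell order and commutes with products.
Likelihood ratios are bounded unless we say otherwise.

Keeping everything and discarding everything are attenuators.
For two distributions there are others.
Let $S,S'$ be independent positive $\gamma$-stable variables with the same law.
We prove that for every pair $P$ there is a pair $T_\gamma P$ with
\begin{equation}\label{eq:main}
\Cd_\alpha(T_\gamma P)=\gamma\,\E\,\Cd_{B}(P),
\qquad
B=\frac{\alpha^{1/\gamma}S}{\alpha^{1/\gamma}S+(1-\alpha)^{1/\gamma}S'},
\qquad 0<\alpha<1,
\end{equation}
and that $T_\gamma$ is an attenuator (Theorem~\ref{thm:exist}).
The right side is plainly additive in $P$.
The content of the theorem is that it belongs to an experiment, and that the Blackwell order is preserved exactly, for a single sample.

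These maps are forced.
Every attenuator of pairs that can be split into arbitrarily many identical attenuators is some $T_\gamma$, with the two trivial rules as $\gamma=1$ and $\gamma=0$ (Theorem~\ref{thm:unique}).
For three or more distributions the trivial rules are the only attenuators, whether or not they are assumed to split (Theorem~\ref{thm:rigid}).
So although the numerical theory has the same shape for every number of distributions, on the level of maps the case of two is exceptional.

The maps $T_\gamma$ give pairs a scalar multiplication, and with it a notion of variance.
Up to a constant, exactly one mixture of R\'enyi divergences is multiplied by $\gamma^2$ under $T_\gamma$.
It is the squared signal of the Gaussian shift to which $T_{1/\sqrt n}(P^{\otimes n})$ converges (Corollary~\ref{cor:variance}).

\section{Setup and the obvious candidates}\label{sec:setup}

\subsection{Notation}

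A \emph{$W$-tuple} $P=(P_1,\dots,P_W)$ consists of probability measures on a Polish space.
It is \emph{bounded} if its log-likelihood ratios are bounded.
We write $P\succeq Q$, and call $Q$ a \emph{garbling} of $P$, if one Markov kernel carries $P_k$ to $Q_k$ for every $k$.
Tuples that are garblings of each other are identified.
With $p_k$ the densities and $\sum_k\alpha_k=1$, put
\[
H_\alpha(P)=\int\prod_k p_k^{\alpha_k},\qquad \Cd_\alpha(P)=-\log H_\alpha(P).
\]
Let $\Delta$ be the simplex of nonnegative exponents and $E$ its set of vertices.
The function $\Cd_\alpha$ is additive on products, and it is monotone for $\succeq$ when $\alpha\in\Delta$.

The \emph{transform} of a compactly supported measure or distribution $\sigma$ is $\hat\sigma(\alpha)=\int e^{\langle\alpha,x\rangle}\sigma(dx)$.
For a bounded tuple, $H(P)$ is the transform of the law of the log-likelihood ratios.
It is therefore entire of exponential type, and its values on $\Delta$ determine $P$~\cite{torg}.

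A pair is written $P=(P_0,P_1)$ and takes a scalar exponent, so that $\Delta=[0,1]$.
Then $H(P)=\hat\nu$, where $\nu$ is the law of $\log(dP_1/dP_0)$ under $P_0$.
Let $J(P)$ be the convex hull of the support of $\nu$.
Every compactly supported positive $\nu$ with $\hat\nu(0)=\hat\nu(1)=1$ comes from a bounded pair, namely $(\nu,e^x\nu)$.

\subsection{Attenuators}

An \emph{attenuator} is a map $\Phi$ from bounded $W$-tuples to bounded $W$-tuples such that
\begin{enumerate}[label=(A\arabic*)]
\item $P\succeq Q$ implies $\Phi P\succeq\Phi Q$;
\item $\Phi(P\otimes Q)=\Phi P\otimes\Phi Q$;
\item $P\succeq\Phi P$.
\end{enumerate}
The kernel in (A3) may depend on $P$.
An attenuator is \emph{divisible} if, for infinitely many $n$, it is the $n$-th iterate of an attenuator.
Every member of a one-parameter semigroup of attenuators is divisible.
The \emph{total erasure} sends every tuple to the uninformative one.

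Three candidates for pairs suggest themselves, and each fails for $0<\gamma<1$.
Running the experiment with probability $\gamma$ replaces $H$ by $1-\gamma+\gamma H$, which violates (A2).
A fractional repetition would replace $H$ by $H^\gamma$, which is not entire when $H$ has a simple zero.
Tempering replaces $P_1$ by the normalization of $p_0^{1-\gamma}p_1^\gamma$, and so replaces $\Cd_\alpha$ by $\Cd_{\gamma\alpha}-\alpha\Cd_\gamma$.
This violates (A1), because the positive measure that represents a monotone additive functional is unique~\cite[Proposition~6.4]{bal}.

\section{Background: numerical functionals and the Blackwell order}

The following theorem is due to~\cite{mpst} for $W=2$.
For general $W$ it is due to~\cite{haap1} on finite alphabets, building on~\cite{ffht}, and to~\cite[Theorem~12]{haap2} and~\cite[Theorem~6.1]{bal} on Polish spaces.

\begin{theorem}[Representation]\label{thm:rep}
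Let $D$ be a finite nonnegative functional on bounded $W$-tuples that is monotone for $\succeq$ and additive on products.
Then $D$ is the integral, against a finite positive measure, of the following functionals:
\begin{enumerate}[label=(\roman*)]
\item $\Cd_\beta/(1-\max_k\beta_k)$, for $\beta\in\Delta\setminus E$;
\item $t^{-1}\log\E_{P_k}\exp\big(t\sum_{l\ne k}w_l\log(p_k/p_l)\big)$, for an index $k$, a probability vector $w$ on the other indices and $t\in[0,\infty]$, the endpoints being read as limits.
\end{enumerate}
\end{theorem}

By Jensen's inequality, each functional in (ii) is at least $\min_{k\ne l}\KL(P_k\|P_l)$.

For a pair let $b_P(y)=\int\min(p_0,e^{-y}p_1)$.
Blackwell's theorem says that $P\succeq Q$ if and only if $b_P\le b_Q$~\cite{black,torg}.
For $0<\alpha<1$,
\begin{equation}\label{eq:green}
\int\min(1,e^{x-y})\,e^{\alpha y}\,dy=\frac{e^{\alpha x}}{\alpha(1-\alpha)} .
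\end{equation}
Hence, for bounded pairs,
\begin{equation}\label{eq:order}
\frac{H_\alpha(Q)-H_\alpha(P)}{\alpha(1-\alpha)}=\int\big(b_Q(y)-b_P(y)\big)e^{\alpha y}\,dy .
\end{equation}
So $P\succeq Q$ exactly when the left side is the transform of a positive measure, and that measure is then carried by $J(P)$.

\section{The attenuation of a pair}\label{sec:exist}

\subsection{Statement}

For $0<\gamma<1$ let $S,S'$ be independent with $\E e^{-\lambda S}=\E e^{-\lambda S'}=e^{-\lambda^\gamma}$, and let $B$ be as in~\eqref{eq:main}.

\begin{theorem}[Existence]\label{thm:exist}
For every bounded pair $P$ and $0<\gamma<1$ there is a unique bounded pair $T_\gamma P$ satisfying~\eqref{eq:main}.
Each $T_\gamma$ is an attenuator, $T_\gamma T_{\gamma'}=T_{\gamma\gamma'}$, and $J(T_\gamma P)=\gamma J(P)$.
\end{theorem}

We write $T_1$ for the identity and $T_0$ for the total erasure.

\subsection{The action on zeros}

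The map is simplest in terms of the complex zeros $\zeta_j$ of $H(P)$, listed with multiplicity.
None of them is real, so the numbers $r_j=1-1/\zeta_j$ have principal logarithms and powers.

\begin{proposition}[Product formula]\label{prop:zeros}
For a bounded pair $P$, $0<\gamma\le1$ and complex $\alpha$,
\begin{equation}\label{eq:product}
H_\alpha(T_\gamma P)=\prod_j\frac{1-\alpha+\alpha r_j^{\gamma}}{r_j^{\gamma\alpha}} .
\end{equation}
\end{proposition}

A pair is thus encoded by the numbers $\log r_j$.
Independent products concatenate these lists, and $T_\gamma$ multiplies every entry by $\gamma$.

The proofs are in Appendix~\ref{app:exist}.
They construct $T_{e^{-s}}$ by solving $\partial_s f=\G f$ for $f=\log H$, where
\begin{equation}\label{eq:gen}
\G f(\alpha)=\alpha(1-\alpha)\int_0^1\frac{f'(\alpha)-f'(t)}{\alpha-t}\,dt .
\end{equation}
After a change of scale and of normalization, this equation only adds positive mass to the law of the log-likelihood ratio.
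Its linearization does the same to the measure in~\eqref{eq:order}.

\section{The classification theorems}\label{sec:class}

\begin{theorem}[Two distributions]\label{thm:unique}
The divisible attenuators of bounded pairs are exactly the maps $T_\gamma$ with $0\le\gamma\le1$.
\end{theorem}

In particular, a semigroup $(\Phi_s)_{s>0}$ of attenuators of bounded pairs has the form $\Phi_s=T_{e^{-as}}$ for some $a\in[0,\infty]$.

\begin{theorem}[Three or more distributions]\label{thm:rigid}
For $W\ge3$, the only attenuators of bounded $W$-tuples are the identity and the total erasure.
\end{theorem}

Both are proved in Appendix~\ref{app:class}.
Theorem~\ref{thm:rep} makes an attenuator act linearly on $\log H$.
We apply this action to an experiment with one common and one rare outcome, and expand in the weight of the rare outcome.
The terms of the expansion involve arbitrarily high powers of the likelihood ratio, while (A3) confines the output to mixtures of the two original outcomes.
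With three distributions the required cancellation already fails at second order, except in the trivial cases.
With two it leaves a family of generators like~\eqref{eq:gen}, with an unknown functional in place of $dt$.
Monotonicity at the two ends of $J(P)$ then selects Lebesgue measure.

\section{A worked example: randomized response}

Let $R_\epsilon$ be the pair on two outcomes with log-likelihood ratios $\pm\epsilon$.
Its Hellinger transform is $\cosh(\epsilon(\alpha-\frac12))/\cosh(\epsilon/2)$, with zeros $\frac12\pm i\pi(2j+1)/(2\epsilon)$ for $j\ge0$.
The corresponding numbers $r$ are $e^{\pm2i\theta_j}$, where $\theta_j=\arctan(\epsilon/((2j+1)\pi))$.
Pairing conjugates in~\eqref{eq:product} gives
\[
H_\alpha(T_\gamma R_\epsilon)=\prod_{j\ge0}\big(1-4\alpha(1-\alpha)\sin^2(\gamma\theta_j)\big).
\]
For $0<\gamma<1$ this is not the transform of $R_{\gamma\epsilon}$.
By the construction in Appendix~\ref{app:exist}, the log-likelihood ratio of $T_\gamma R_\epsilon$ has atoms at $\pm\gamma\epsilon$ and a density between them.

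\section{Probabilistic readings}\label{sec:readings}

\paragraph{The variance of an experiment.}
Put
\[
V(P)=2\int_0^1\frac{\Cd_t(P)}{t(1-t)}\,dt .
\]
This is twice the integral of the symmetrized R\'enyi divergence over the orders in $(0,1)$.

\begin{corollary}[Variance and central limit]\label{cor:variance}
For bounded pairs, $V(P)=-\sum_j(\log r_j)^2$ and $V(T_\gamma P)=\gamma^2V(P)$.
Every functional $D$ on bounded pairs that satisfies the hypotheses of Theorem~\ref{thm:rep} and has $D\circ T_\gamma=\gamma^2D$ for all $\gamma$ is a multiple of $V$.
The Hellinger transforms of $T_{1/\sqrt n}(P^{\otimes n})$ converge to that of $\big(\mathcal N(0,1),\mathcal N(\sqrt{V(P)},1)\big)$.
\end{corollary}

\paragraph{Unbounded pairs and privacy parameters.}
A pair is \emph{$(\epsilon,\delta)$-indistinguishable} if $P_0(A)\le e^\epsilon P_1(A)+\delta$ and $P_1(A)\le e^\epsilon P_0(A)+\delta$ for every event $A$.

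\begin{corollary}[All pairs]\label{cor:all}
For $0<\gamma<1$, formula~\eqref{eq:main} defines $T_\gamma$ on all pairs, bounded or not, and (A1)--(A3) continue to hold.
The map sends a Gaussian shift of size $\mu$ to one of size $\gamma\mu$.
It sends $(\epsilon,\delta)$-indistinguishable pairs to $(\gamma\epsilon,1-(1-\delta)^\gamma)$-indistinguishable pairs.
\end{corollary}

A single operation therefore scales both the Gaussian privacy parameter of~\cite{drs} and the parameter $\epsilon$, and it commutes exactly with independent composition.
It is an operation on pairs, or equivalently on their trade-off curves.
It does not supply one mechanism for all neighboring datasets, since its kernel depends on the pair.
Both corollaries are proved in Appendix~\ref{app:readings}.

\section{Relation to prior and concurrent work}

\subsection{Numerical functionals}

Theorem~\ref{thm:rep} is an input to this paper.
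The name ``coincidence divergence'' and the contrast between functionals and maps are taken from~\cite{bal}.
Recent work extends the numerical theory to conditional entropies~\cite{rht} and to sequences that are only approximately independent~\cite{vrana}.
We know of no earlier construction or classification of attenuators.

\subsection{Maps that commute with convolution}

The closest theorem about maps is that of Sandomirskiy and Tamuz~\cite{st}.
Their maps preserve the support of a law and involve no order.
An attenuator of pairs also commutes with convolution, applied to the laws of log-likelihood ratios.
It is constrained by the Blackwell order, which excludes tempering and admits $T_\gamma$.

\subsection{Borrowed ingredients}

The law of $B$ is Lamperti's generalized arcsine law~\cite{lamp}.
Identity~\eqref{eq:lamperti} below is familiar from the theory of Poisson--Dirichlet means~\cite{jlp}, and the composition rule for these laws underlies the Bolthausen--Sznitman coalescent~\cite{bs}.
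The density~\eqref{eq:zb} is a tilted, unnormalized form of the zero-bias transformation of Goldstein and Reinert~\cite{gr}.
The motion of the zeros is a flow of Loewner type.
Lemma~\ref{lem:support} adapts Bernstein's use of Chebyshev expansions for separately analytic functions.
The contribution of this paper is that~\eqref{eq:main} defines an order-preserving map of experiments, together with Theorems~\ref{thm:unique} and~\ref{thm:rigid}.

\section{Discussion}

Garblings of bounded tuples are bounded.
A rule satisfying (A1)--(A3) on a larger class therefore restricts to an attenuator, and the classification theorems describe that restriction.
They say nothing about its values on unbounded tuples.

Divisibility is used in the proof of Theorem~\ref{thm:unique}, and we do not classify the attenuators of pairs that lack it.
Dropping (A3) admits further maps, such as repetition and relabeling of the hypotheses.
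We do not classify those either.

\section{Summary}

For bounded tuples, the two requirements behind the R\'enyi divergences give the following picture.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
& $W=2$ & $W\ge3$\\
\midrule
Monotone additive functionals (known) & R\'enyi mixtures & multivariate R\'enyi mixtures\\
Nontrivial attenuators & exist & do not exist\\
Divisible attenuators & $T_\gamma$, $0\le\gamma\le1$ & identity and total erasure\\
\bottomrule
\end{tabular}
\end{center}

\appendix

\section{Proofs for Section~\ref{sec:exist}}\label{app:exist}

We prove Theorem~\ref{thm:exist} and Proposition~\ref{prop:zeros} together.
We construct pairs $P^s$ for $s\ge0$, show that $P\mapsto P^s$ is an attenuator, and then verify~\eqref{eq:main} with $\gamma=e^{-s}$.
Primes denote derivatives in the exponent.

\subsection{The flow}

Let $\lambda$ be a nonzero positive measure on a compact interval $J$, with transform $G$.
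For real $\theta$ put $m_\theta=G'(\theta)/G(\theta)$ and
\[
Z_\theta G(\alpha)=\frac{G'(\alpha)-m_\theta G(\alpha)}{\alpha-\theta}.
\]
Since $\int(x-m_\theta)e^{\theta x}\lambda(dx)=0$, Fubini's theorem shows that $Z_\theta G$ is the transform of the measure $Z_\theta\lambda$ with density
\begin{equation}\label{eq:zb}
z_\theta(y)=\int_{x>y}(x-m_\theta)e^{\theta(x-y)}\lambda(dx)=\int_{x\le y}(m_\theta-x)e^{\theta(x-y)}\lambda(dx).
\end{equation}
This density vanishes outside the convex hull of the support of $\lambda$.
It is nonnegative, by the first expression when $y\ge m_\theta$ and by the second when $y\le m_\theta$.

Given $P$, take $J\supset J(P)$ and $\lambda_0=e^{x/2}\nu$.
In the Banach space of signed measures on $J$ with the total variation norm, consider
\begin{equation}\label{eq:ode}
\partial_s\lambda_s=e^{-2s}\int_0^1t(1-t)\,Z_{e^{-s}(t-1/2)}\lambda_s\,dt .
\end{equation}
The right side is smooth on the open set of measures whose transform is positive on $[-\frac12,\frac12]$.
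On positive measures it is positive, with norm at most a constant times $\|\lambda_s\|$.
It is Lipschitz on bounded subsets of $\{\lambda\ge\lambda_0\}$.
Picard iteration therefore gives a unique solution for all $s\ge0$, with $\lambda_s\ge\lambda_0$, depending smoothly on $\lambda_0$.
The support of $\lambda_s$ has convex hull $J(P)$.

Put $K_s(\alpha)=\hat\lambda_s(e^{-s}(\alpha-\frac12))$.
Then $K_0=H(P)$ and
\[
\partial_sK_s=(\tfrac12-\alpha)K_s'+\int_0^1t(1-t)\,Z_tK_s\,dt .
\]
We will twice use the identity
\begin{equation}\label{eq:split}
\frac{\alpha(1-\alpha)}{\alpha-t}=\frac{t(1-t)}{\alpha-t}+(1-\alpha-t).
\end{equation}
For $k_s=\log K_s$ on the real line it gives
\[
\partial_sk_s(\alpha)=\G k_s(\alpha)+\int_0^1(1-\alpha-t)\,k_s'(t)\,dt .
\]
Since $\G k_s$ vanishes at $0$ and $1$, the difference $d_s=k_s(1)-k_s(0)$ satisfies $\partial_sd_s=-d_s$.
Hence $d_s=0$, and the last integral does not depend on $\alpha$.
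So $H_s=K_s/K_s(0)$ is the Hellinger transform of a bounded pair $P^s$ with $J(P^s)=e^{-s}J(P)$, and $f_s=\log H_s$ satisfies $\partial_sf_s=\G f_s$.
Equivalently, for all complex $\alpha$,
\begin{equation}\label{eq:evol}
\partial_sH_s(\alpha)=\alpha(1-\alpha)\int_0^1\frac{H_s'(\alpha)-f_s'(t)H_s(\alpha)}{\alpha-t}\,dt .
\end{equation}
The integrand is $Z_tH_s$, the transform of a positive measure.
Integrating in $s$ and using~\eqref{eq:order} gives $P\succeq P^s$, which is (A3).

\subsection{Preservation of the order}

Let $P\succeq Q$ and $J=J(P)$.
For $\tau\in[0,1]$, run the flow from the transform $(1-\tau)H(P)+\tau H(Q)$, and call the solution $H=H_{s,\tau}$, with logarithm $f$.
The function $h=\partial_\tau H$ is the transform of a signed measure on $e^{-s}J$, and it vanishes at $0$ and $1$.
By~\eqref{eq:green}, $U=h/(\alpha(1-\alpha))$ is the transform of a continuous function supported on $e^{-s}J$, which depends continuously on $s$.
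At $s=0$ that function is $b_Q-b_P\ge0$.
It suffices to show that it stays nonnegative, because integration in $\tau$ and~\eqref{eq:order} then give $P^s\succeq Q^s$.

Put $g=h/H$.
Differentiating~\eqref{eq:evol} in $\tau$ gives
\[
\partial_sU(\alpha)=\int_0^1\frac{h'(\alpha)-f'(t)h(\alpha)-g'(t)H(\alpha)}{\alpha-t}\,dt .
\]
Take $\alpha\notin[0,1]$ and substitute $h'=\alpha(1-\alpha)U'+(1-2\alpha)U$.
Since $f$ and $g$ vanish at $0$ and $1$, integration by parts gives
\begin{gather*}
\int_0^1(1-\alpha-t)f'(t)\,dt=\int_0^1f,
\qquad
-\int_0^1\frac{g'(t)}{\alpha-t}\,dt=\int_0^1\frac{t(1-t)\,U(t)}{H(t)(\alpha-t)^2}\,dt,\\
\int_0^1\Big(\frac{t(1-t)}{(\alpha-t)^2}+\frac{1-2\alpha}{\alpha-t}\Big)dt=-2 .
\end{gather*}
Together with~\eqref{eq:split}, these yield
\begin{equation}\label{eq:lin}
\partial_sU=(\tfrac12-\alpha)U'-\Big(2+\int_0^1f\Big)U+\int_0^1t(1-t)\,L_tU\,dt,
\end{equation}
where
\[
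L_tU(\alpha)=\frac{U'(\alpha)-f'(t)U(\alpha)}{\alpha-t}-\frac{U(\alpha)-U(t)H(\alpha)/H(t)}{(\alpha-t)^2}.
\]

The operator $L_t$ preserves positivity of the underlying measure.
To see this, let $Y$ be the random variable in $e^{-s}J$ with $\E e^{bY}=H(t+b)/H(t)$, so that $\E Y=f'(t)$.
For $U(\alpha)=e^{\alpha x}$, direct integration gives
\[
L_tU(\alpha)=e^{tx}\,\E\int_Y^x(y-Y)\,e^{(\alpha-t)y}\,dy .
\]
Whether $Y<x$ or $Y>x$, the oriented integral is the transform of a positive measure on the segment between $Y$ and $x$.
By linearity, $L_t$ acts as a positive operator on measures on $e^{-s}J$, with norm bounded uniformly in $s$ and $t$.

Now write $U(\alpha)=\hat u_s(e^{-s}(\alpha-\frac12))$ with $u_s$ a measure on $J$.
This removes the first term of~\eqref{eq:lin}, and a positive scalar integrating factor removes the second.
What remains is an equation $v_s=v_0+\int_0^s\mathcal L_rv_r\,dr$ with uniformly bounded positive operators $\mathcal L_r$ and with $v_0\ge0$.
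Iterating it expresses $v_s$ as a convergent series of positive measures.
This proves (A1).

\subsection{The zeros}

The map $r=1-1/\alpha$ identifies $\Omega=\mathbb C\setminus[0,1]$ with $\mathbb C\setminus((-\infty,0]\cup\{1\})$, and $\int_0^1dt/(\alpha-t)=-\log r$.
On $\Omega$, equation~\eqref{eq:evol} therefore reads
\[
\partial_sH_s+\alpha(1-\alpha)(\log r)\,H_s'=q_s(\alpha)H_s,
\]
with $q_s$ holomorphic on $\Omega$ and continuous in $s$.
Its characteristics are $r(s)=r(0)^{e^{-s}}$.
They stay in $\Omega$ in forward time and define injective holomorphic maps, along which $H$ is multiplied by a nonvanishing holomorphic factor.
So each zero of $H_0$ is carried to a zero of $H_s$ of the same multiplicity.

Conversely, follow a zero of $H_s$ backward in time.
It remains a zero while it stays in $\Omega$.
It could leave $\Omega$ only by reaching $|\arg r|=\pi$, that is, a point of $(0,1)$.
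This is impossible, because the transforms are jointly continuous and positive there.
Hence the zeros of $H_s$ correspond exactly to the numbers $r_j^{\gamma}$, with $\gamma=e^{-s}$.

The transform of any bounded pair has exponential type, so $\sum_j|\zeta_j|^{-2}<\infty$.
The product $\prod_j(1-\alpha/\zeta_j)(1-1/\zeta_j)^{-\alpha}$ then converges locally uniformly.
By Hadamard's theorem it differs from the transform by the exponential of an affine function.
Both are positive on $\R$ and equal $1$ at $0$ and $1$, so they coincide.
Applied to $P^s$, this is~\eqref{eq:product}.
Property (A2) and the semigroup law follow at once.

\subsection{The arcsine formula}

For $a,b>0$, the variable $aS+bS'$ has the law of $(a^\gamma+b^\gamma)^{1/\gamma}S$, and $\log S$ is integrable.
For $r>0$, the quantity $1-B+Br$ is a ratio of two such sums, so
\begin{equation}\label{eq:lamperti}
\gamma\,\E\log(1-B+Br)=\log(1-\alpha+\alpha r^\gamma).
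\end{equation}
Both sides are holomorphic in $r\notin(-\infty,0]$, so the identity holds there.
Its derivative at $r=1$ gives $\E B=\alpha$.
With
\[
\varphi_r(t)=\log(1-t+tr)-t\log r
\]
we get $\gamma\,\E\varphi_r(B)=\varphi_{r^\gamma}(\alpha)$.
The series $\log H_t(P)=\sum_j\varphi_{r_j}(t)$ converges uniformly on $[0,1]$, so summing over $j$ proves~\eqref{eq:main} for $T_\gamma P=P^s$.
This pair is unique because its Hellinger transform determines it.\qed

\section{Proofs for Section~\ref{sec:class}}\label{app:class}

\subsection{Two lemmas}

Put $d=W-1$.
Identify $x\in\R^d$ with the vector $(0,x)\in\R^W$, and write $u_k=e^{x_k}$ and $e_x(\alpha)=e^{\langle\alpha,x\rangle}$.
For $\varepsilon>0$, let $P^{\varepsilon,x}$ be the tuple on two outcomes whose $k$-th distribution is $(1,\varepsilon u_k)/(1+\varepsilon u_k)$.
Then
\begin{equation}\label{eq:two}
\log H_\alpha(P^{\varepsilon,x})=\log(1+\varepsilon e_x(\alpha))-\sum_k\alpha_k\log(1+\varepsilon u_k).
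\end{equation}
As $\varepsilon\to0$, $\varepsilon^{-1}\log(1+\varepsilon e_x)\to e_x$ with all derivatives.
So the functions~\eqref{eq:two} and the affine functions span a dense subspace of $C(\Delta)$, and also of $C^2(\Delta)$.

\begin{lemma}[Linear action]\label{lem:linear}
For every attenuator $\Phi$ there is a unique bounded linear operator $\Lambda$ on $C(\Delta)$ that fixes affine functions and satisfies $\Lambda\log H(P)=\log H(\Phi P)$.
For $f$ vanishing on $E$ it has the form $\Lambda f(\alpha)=\int f\,d\mu_\alpha$, where $\mu_\alpha$ is a positive measure of mass at most $1$ on $\Delta\setminus E$, and $\mu_\alpha=0$ for $\alpha\in E$.
Composition of attenuators corresponds to composition of operators.
\end{lemma}

\begin{proof}
For $\alpha\in\Delta$, the functional $\Cd_\alpha\circ\Phi$ is monotone and additive, and it is at most $\Cd_\alpha$ by (A3).
Apply Theorem~\ref{thm:rep} to it.
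Test the representation on the tuple on $\{0,\dots,W\}$ with $P_k(0)=\frac12$, $P_k(l)=\delta$ for $l\notin\{0,k\}$, and the remaining mass at $k$.
For this tuple $\Cd_\beta\le\log2$ on $\Delta$.
As $\delta\to0$, $\Cd_\beta\to\log2$ for $\beta\notin E$, while all the relative entropies tend to infinity.
So the functionals of type (ii) carry no mass, and $\Cd_\alpha\circ\Phi=\int\Cd_\beta\,\mu_\alpha(d\beta)$.
By Fatou's lemma, $\mu_\alpha$ has mass at most $1$, and mass $0$ if $\alpha\in E$.

Let $\ell_f$ be the affine function that agrees with $f$ on $E$, and put $\Lambda f(\alpha)=\ell_f(\alpha)+\int(f-\ell_f)\,d\mu_\alpha$.
Then $\|\Lambda f\|_\infty\le3\|f\|_\infty$.
Continuity of $\Lambda f$, uniqueness and the composition rule follow from the density statement above.
\end{proof}

\begin{lemma}[Supports of Taylor coefficients]\label{lem:support}
Let $m_\varepsilon$, $0\le\varepsilon\le1$, be positive measures on a compact set $K\subset\R^d$.
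Suppose that, for $\alpha$ in a box with nonempty interior, the functions $\varepsilon\mapsto\hat m_\varepsilon(\alpha)$ extend holomorphically to a common complex neighborhood of $[0,1]$, with a common bound.
Then $\varepsilon\mapsto m_\varepsilon$ is smooth on $[0,1]$ as a family of distributions.
Its $j$-th derivative is supported on $K$ and has Fourier transform $O((1+|\xi|)^{2j+2})$.
\end{lemma}

\begin{proof}
The masses are bounded, and transforms on the box determine measures on $K$, so $m_\varepsilon$ is weakly continuous.
Let $c_n$ be its Chebyshev coefficients as a function of $\varepsilon\in[0,1]$.
They are signed measures on $K$ of bounded total variation.
Thus $|\hat c_n(i\xi)|\le C$ for real $\xi$, and $|\hat c_n|\le Ce^{CR}$ on the polydisc of radius $2R$.
By the holomorphy assumption, $|\hat c_n|\le Ce^{-\delta n}$ on the box, for some $\delta>0$.

Slit the disc of radius $2R$ along a fixed real segment.
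For large $R$, the harmonic measure of the slit is at least $c/\log R$ at all points of modulus at most $R$.
This follows by comparison with the Green function of the complement of the segment, which is $\log|z|+\mathrm{const}+o(1)$ at infinity.
The two-constants theorem~\cite{rans}, applied in each variable in turn, gives
\[
|\hat c_n(i\xi)|\le\exp\big(CR-cn/(\log R)^d\big),\qquad R=R_0+|\xi| .
\]
Using the bound $C$ for $n$ up to a large multiple of $R(\log R)^d$, and this bound beyond, we obtain
\[
\sum_n(1+n)^{2j}|\hat c_n(i\xi)|=O\big((R\log^dR)^{2j+1}\big).
\]
The $j$-th derivative of the $n$-th Chebyshev polynomial is $O(n^{2j})$ on its interval.
So the Chebyshev series of $m_\varepsilon$, differentiated $j$ times, converges uniformly in $\varepsilon$ in a Sobolev space of sufficiently negative order.
Every term is supported on $K$, and the Fourier bound follows from the last display.
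\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}

The maps $T_\gamma$ are divisible by Theorem~\ref{thm:exist}, so only the converse needs proof.
We will repeatedly use one fact: if the transforms of positive measures on a fixed compact interval converge on $(0,1)$, then the measures converge weakly.

\emph{Step 1: estimates for any attenuator of pairs.}
Let $q(\alpha)=\alpha(1-\alpha)$.
By (A3) and~\eqref{eq:two}, $\Lambda f\ge f$ for $f=\log(1+\varepsilon e_x)$.
Taking $\varepsilon=e^{-xb}$, dividing by $x$ and letting $x\to\infty$ gives the same for $f=(\alpha-b)_+$.
Hence $\Lambda f\ge f$ for every continuous convex $f$.

By~\eqref{eq:order} and~\eqref{eq:two}, for $x>0$ the function
$[\exp\Lambda\log(1+\varepsilon e_x)-(1+\varepsilon e_x)]/q$
is the transform of a positive measure on $[0,x]$.
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\Lambda e_x=e_x+q\,\hat\kappa_x$, with $\kappa_x$ a positive measure on $[0,x]$.
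Evaluation at $\frac12$ shows that $\kappa_x$ has mass $O(x^2)$ as $x\downarrow0$.
So for $n\ge1$, every divided difference of $\Lambda e_x$ of order $n+1$ is $O(x^{n+1})$.
Since $\Lambda e_x=\sum_jx^j\Lambda(\alpha^j)/j!$, the operator $\Lambda$ preserves the polynomials of degree at most $n$.

In particular $\Lambda q=c(\Phi)q$, where $c(\Phi)\in[0,1]$ is multiplicative under composition.
If $c(\Phi)=0$, then every $\mu_\alpha$ vanishes and $\Phi=T_0$.
For $f\in C^2[0,1]$, the functions $\pm f-\frac12\|f''\|_\infty q$ are convex, so
\begin{equation}\label{eq:C2}
\|\Lambda f-f\|_\infty\le\tfrac18(1-c(\Phi))\,\|f''\|_\infty .
\end{equation}

\emph{Step 2: a generator.}
Let $\Phi$ be divisible with $c(\Phi)>0$.
Let $\Psi_n$ be its $n$-th roots, with operators $\Lambda_n$.
Since $n(1-c(\Psi_n))\le-\log c(\Phi)$, estimate~\eqref{eq:C2} shows that the operators $n(\Lambda_n-1):C^2\to C$ are uniformly bounded.
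They preserve each finite-dimensional space of polynomials of bounded degree.
Along a subsequence they therefore converge on all polynomials, and hence on all of $C^2$, to a bounded operator $\A$ that kills affine functions.
On polynomials, $\Lambda=\lim\Lambda_n^n=e^{\A}$.

It suffices to prove that $\A=a\G$ for some $a\ge0$.
Indeed, apply the same construction to $T_{e^{-a}}$ with the roots $T_{e^{-a/n}}$.
By~\eqref{eq:evol} and density, it yields the operator $a\G$.
So $\Phi$ and $T_{e^{-a}}$ would have the same operator on polynomials, hence on $C[0,1]$, and would be equal.

Let $P$ be a bounded pair, with $H=H(P)$ and $f=\log H$.
Along the subsequence, $n(H(\Psi_nP)-H)\to H\,\A f$ on $[0,1]$.
By~\eqref{eq:order}, the measures $n(b_{\Psi_nP}-b_P)\,dy$ converge weakly to a measure $w_P$, and
\begin{equation}\label{eq:w}
H\,\A f=q\,\hat w_P,\qquad w_P\ge0,\qquad w_P\text{ is carried by }J(P).
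\end{equation}
Property (A1) for $\Psi_n$ gives a comparison principle:
\begin{equation}\label{eq:compare}
\text{if $P\succeq Q$ and $b_P=b_Q$ on an open set, then $w_P\le w_Q$ on that set.}
\end{equation}

\emph{Step 3: the form of the generator.}
For $0<\alpha<1$, define a continuous functional $\eta_\alpha$ on $C^1[0,1]$ by $\eta_\alpha(f')=\A f(\alpha)/q(\alpha)$.
It satisfies $\eta_\alpha(1)=0$.
Put $M(x,\alpha)=\eta_\alpha(e_x)$.
By~\eqref{eq:two} and~\eqref{eq:w}, for $h>0$ and $\varepsilon\ge0$ the function
\begin{equation}\label{eq:family}
(1+\varepsilon e_h)\,\A\log(1+\varepsilon e_h)\big/q
\end{equation}
is the transform of a positive measure on $[0,h]$.
Dividing by $\varepsilon h$ and letting $\varepsilon\to0$ shows the same for $M(h,\cdot)$.
The mass of the latter measure is at most $M(h,\frac12)$, which is locally bounded in $h$.

For $\alpha\in[\frac14,\frac34]$, the function~\eqref{eq:family} is holomorphic and uniformly bounded for $\varepsilon$ near $[0,1]$.
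For $j\ge2$, its coefficient of $\varepsilon^j$ is
\[
(-1)^{j-1}h\,\big[M(jh,\alpha)-e^{\alpha h}M((j-1)h,\alpha)\big].
\]
Fix $x>0$ and put $h=x/j$.
The bracket is the transform of a signed measure whose total variation is bounded as $j\to\infty$.
By Lemma~\ref{lem:support}, that measure is carried by $[0,h]$.
The second derivative of the bracket in $\alpha$ is therefore $O(h^2)$ on $(0,1)$.
Dividing the bracket by $h$ and letting $j\to\infty$, we find that
\[
\partial_xM(x,\alpha)-\alpha M(x,\alpha)=\eta_\alpha\big((t-\alpha)e^{xt}\big)
\]
is affine in $\alpha$.
Here and below, functionals act in the variable $t$.

The functions $e^{xt}$ with $x>0$ span a dense subspace of $C^1[0,1]$.
So $\eta_\alpha((t-\alpha)\psi)$ is affine in $\alpha$ for every $\psi\in C^1[0,1]$.
We may write it as $\rho(\psi)+\sigma((t-\alpha)\psi)$, with continuous functionals $\rho,\sigma$ that do not depend on $\alpha$.
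For smooth $f$, take $\psi=(f'(t)-f'(\alpha))/(t-\alpha)$ and use $\eta_\alpha(1)=0$:
\begin{equation}\label{eq:form}
\frac{\A f(\alpha)}{q(\alpha)}=\rho\Big(\frac{f'(\alpha)-f'(t)}{\alpha-t}\Big)+\sigma(f')-\sigma(1)f'(\alpha).
\end{equation}

\emph{Step 4: the order selects Lebesgue measure.}
Let $P$ have finitely many outcomes.
Multiplying~\eqref{eq:form} by $H$ and using~\eqref{eq:zb} with $\lambda=\nu$ identifies the measure in~\eqref{eq:w}:
\begin{equation}\label{eq:wexplicit}
w_P(dy)=\rho\big(z_t(y)\big)\,dy+\big(\sigma(f')-\sigma(1)y\big)\,\nu(dy).
\end{equation}
Choose $L$ with $J(P)\subset(-L,L)$.
Let $P_\delta$ and $Q_\delta$ be the pairs with transforms
\[
(1-\delta)H(P)+\delta H(R_L)\qquad\text{and}\qquad(1-\delta)+\delta H(R_L),
\]
and call the logarithms of these transforms $f_\delta$ and $g_\delta$.
Then $P_\delta\succeq Q_\delta$, and $b_{P_\delta}=b_{Q_\delta}$ off $J(P)$.
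By~\eqref{eq:compare}, $0\le w_{P_\delta}\le w_{Q_\delta}$ off $J(P)$.
The two laws of the log-likelihood ratio have equal atoms at $L$ and equal atoms at $-L$.
As $\delta\to0$, $f_\delta\to f$ and $g_\delta\to0$ with all derivatives on $[0,1]$.

Consider first the atoms in~\eqref{eq:wexplicit}.
Positivity of $w_{Q_\delta}$ at $\pm L$ gives $\sigma(g_\delta')\ge L|\sigma(1)|$, so $\sigma(1)=0$.
The comparison at $L$ gives $\sigma(f_\delta')\le\sigma(g_\delta')$, so $\sigma(f')\le0$.
Positivity of the atoms of $w_P$ gives $\sigma(f')\ge0$.
Hence $\sigma(f')=0$.

Consider next the densities.
By~\eqref{eq:zb}, as $y\uparrow L$ the density of $w_{P_\delta}$ tends to $\rho(L-f_\delta')$ times the mass of the law at $L$.
As $y\downarrow-L$, it tends to $\rho(L+f_\delta')$ times the mass at $-L$.
The same holds for $Q_\delta$ with $g_\delta$ in place of $f_\delta$.
The comparisons at the two ends give opposite inequalities, so $\rho(f_\delta')=\rho(g_\delta')$.
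Hence $\rho(f')=0$.

By the density statement after~\eqref{eq:two}, the functions $f'$ span a dense subspace of $\{\psi\in C^1:\int_0^1\psi=0\}$.
So $\sigma=0$ and $\rho(\psi)=a\int_0^1\psi$, and~\eqref{eq:form} becomes $\A=a\G$.
Finally $a\ge0$, because $\A(\alpha^2)\ge0$ and $\G(\alpha^2)=2q$.\qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

\emph{Step 1: the output lies on a curve.}
Let $y(t)\in\R^d$ have coordinates $\log(1-t+tu_k)$, and put $\Gamma_x=\{y(t):0\le t\le1\}$.
For $x\ne0$ this is a simple curve from $0$ to $x$.
By (A3) there are probability measures $K_0,K_1$ such that the $k$-th distribution of $\Phi P^{\varepsilon,x}$ is $(K_0+\varepsilon u_kK_1)/(1+\varepsilon u_k)$.
Let $t=d(\varepsilon K_1)/d(K_0+\varepsilon K_1)$, and let $m_\varepsilon$ be the image of $K_0+\varepsilon K_1$ under $y(t)$.
Put $m_0=\delta_0$.
By~\eqref{eq:two},
\[
\hat m_\varepsilon=\exp\Lambda\log(1+\varepsilon e_x)\quad\text{on }\Delta,
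\qquad\int t\,dm_\varepsilon=\varepsilon .
\]
Lemma~\ref{lem:support} applies with $K=\Gamma_x$.
The first derivative at $\varepsilon=0$ is a distribution $N_x$ supported on $\Gamma_x$, with transform $\Lambda e_x$.
Away from the origin it is the limit of $m_\varepsilon/\varepsilon$.
It is therefore a positive measure there, with mass at most $1$ at the point $x$.
The second derivative has transform $(\Lambda e_x)^2-\Lambda e_{2x}$, so
\begin{equation}\label{eq:second}
N_x*N_x-N_{2x}\ \text{ is supported on }\Gamma_x .
\end{equation}

\emph{Step 2: the interior of the curve carries nothing.}
Call $x$ \emph{generic} if $u$ has at least three distinct coordinates.
Such $x$ are dense because $W\ge3$.
For generic $x$, two quadratic polynomials that agree at every $u_k$ are equal.
So for $0<t\le1$, the relation $2y(t)=y(t')+y(t'')$ means
\[
(1-t+tz)^2=(1-t'+t'z)(1-t''+t''z)\quad\text{for all }z,
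\]
which forces $t'=t''=t$.
Taking $t''=0$ shows that $2y(t)\notin\Gamma_x$.
For $0<t<1$ we also have $2y(t)\notin\Gamma_{2x}$, because $(1-t+tz)^2$ has a linear term and $1-t'+t'z^2$ has none.

Suppose that $y(t)$ lies in the support of $N_x$ for some $0<t<1$.
Use a smooth cutoff to write $N_x=N'+N''$, where $N'$ is a positive measure and $N''$ vanishes near $y(t)$.
By the uniqueness of the decomposition of $2y(t)$, the distributions $N'*N''$ and $N''*N''$ vanish near $2y(t)$.
That point lies in the support of $N'*N'$, and hence in the support of $N_x*N_x$.
It lies on neither $\Gamma_x$ nor $\Gamma_{2x}$, which contradicts~\eqref{eq:second}.

Hence $N_x$ is $c(x)\delta_x$ plus a distribution supported at the origin, with $0\le c(x)\le1$.
Reading~\eqref{eq:second} near the point $2x$ gives $c(2x)=c(x)^2$.
Let $\Pi$ be the space of polynomials of degree at most $4$.
By the Fourier bound of Lemma~\ref{lem:support},
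\[
\Lambda e_x-c(x)e_x\in\Pi\qquad\text{for generic }x .
\]

\emph{Step 3: the coefficient is constant.}
Fix a generic $x$, and note that its nonzero real multiples are generic.
Choose a finite combination $\ell$ of point evaluations on $\Delta$ that kills $\Pi$ and has $\ell(e_x)\ne0$.
The function $\chi(r)=\ell(\Lambda e_{rx})/\ell(e_{rx})$ is meromorphic, and it equals $c(rx)\in[0,1]$ for real $r$ outside a discrete set.
So $\chi$ is holomorphic at $0$ and satisfies $\chi(2r)=\chi(r)^2$.
Comparing power series gives $\chi=0$ or $\chi(r)=e^{br}$.
In the second case $b=0$, because $\chi\le1$ on both sides of $0$.
Thus $c(x)\in\{0,1\}$.

The two sets $\{x\ne0:\Lambda e_x-ce_x\in\Pi\}$, for $c=0$ and $c=1$, are disjoint and closed in $\R^d\setminus\{0\}$, and their union is dense.
Since $d\ge2$, that space is connected, so one of the sets is all of it.
For the corresponding $c$, the operator $\Lambda-c$ maps every exponential, and hence all of $C(\Delta)$, into $\Pi$.
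For every bounded $P$ we therefore have
\[
H(\Phi P)=H(P)^c\,e^{p}\qquad\text{for some }p\in\Pi .
\]
Both Hellinger transforms have exponential type, so Hadamard's theorem on complex lines shows that $p$ is affine.
It vanishes on $E$, so $p=0$.
Thus $\Phi$ is the identity if $c=1$ and the total erasure if $c=0$.\qed

\section{Proofs for Section~\ref{sec:readings}}\label{app:readings}

\begin{proof}[Proof of Corollary~\ref{cor:variance}]
We have $r\,\partial_r\varphi_r(t)=t(1-t)(r-1)/(1-t+tr)$.
Integrating in $t$ and then in $r$ gives
\[
\int_0^1\frac{\varphi_r(t)}{t(1-t)}\,dt=\tfrac12(\log r)^2 .
\]
Since $|\varphi_r(t)|\le Ct(1-t)|r-1|^2$ near $r=1$, we may sum over the $r_j$.
This proves the formula for $V$, and with Proposition~\ref{prop:zeros} its scaling.

As $r\to1$, $\varphi_r(\alpha)=\frac12\alpha(1-\alpha)(\log r)^2+O(|\log r|^3)$, locally uniformly in complex $\alpha$.
So, as $\gamma\to0$,
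\[
\gamma^{-2}\log H_\alpha(T_\gamma P)\to-\tfrac12\alpha(1-\alpha)V(P)
\]
locally uniformly.
With $\gamma=n^{-1/2}$ this is the central limit statement.

Now let $D\circ T_\gamma=\gamma^2D$.
By Theorem~\ref{thm:rep}, $D$ is an integral of R\'enyi divergences $D_t$ of orders $t\in[\frac12,\infty]$, in both directions, against a finite measure $m$.
For finite $t$, the last limit gives $\gamma^{-2}D_t(T_\gamma P)\to tV(P)/2$.
Since $(\log H)''$ is at most a quarter of the squared length of $J$, we also have $\gamma^{-2}D_t(T_\gamma P)\le t\,|J(P)|^2/8$.
If $P_0\ne P_1$, then $V(P)>0$ and $\gamma^{-2}D_\infty(T_\gamma P)=D_\infty(P)/\gamma\to\infty$.
Fatou's lemma, applied to $D(P)=\gamma^{-2}D(T_\gamma P)$, shows that $m$ has no mass at $t=\infty$ and that $\int t\,dm<\infty$.
Dominated convergence then gives $D=\frac12(\int t\,dm)\,V$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
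A pair is determined by the image of $P_0+P_1$ under $dP_1/d(P_0+P_1)$, a measure on $[0,1]$~\cite{torg}.
These measures form a weakly compact set.
On it the functions $b_P(y)$ and $H_\alpha$, $0<\alpha<1$, are continuous, and the latter separate points.

A mutually singular pair has $\Cd_t=\infty$ on $(0,1)$ and is left fixed.
For any other pair, let $P^{(\eta)}$ have components $(1-\eta)P_k+\eta P_{1-k}$.
These pairs are bounded, and they converge to $P$ as $\eta\downarrow0$.
Concavity gives $\Cd_t\le2\Cd_{1/2}$, so dominated convergence applies in~\eqref{eq:main}.
Hence $T_\gamma P^{(\eta)}$ converges to a pair satisfying~\eqref{eq:main}.
Since $P\succeq Q$ implies $P^{(\eta)}\succeq Q^{(\eta)}$, properties (A1) and (A3) pass to the limit.
Property (A2) is immediate from the formula.

A Gaussian shift of size $\mu$ has $\Cd_t=t(1-t)\mu^2/2$.
The second-order term of~\eqref{eq:lamperti} at $r=1$ gives $\E B(1-B)=\gamma\alpha(1-\alpha)$, which proves the claim about Gaussian shifts.

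Let $E_\delta$ reveal the hypothesis with probability $\delta$ and be uninformative otherwise.
A pair is $(\epsilon,\delta)$-indistinguishable exactly when it is a garbling of $R_\epsilon\otimes E_\delta$~\cite{kov}.
Since $\Cd_t(E_\delta)=-\log(1-\delta)$ on $(0,1)$, we have $T_\gamma E_\delta=E_{1-(1-\delta)^\gamma}$.
Since $J(T_\gamma R_\epsilon)=[-\gamma\epsilon,\gamma\epsilon]$, we have $R_{\gamma\epsilon}\succeq T_\gamma R_\epsilon$.
Properties (A1) and (A2) complete the proof.
\end{proof}

\end{document}
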